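# Graph Metanetworks are Exactly as Expressive as Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph metanetworks predict properties of a neural network by passing messages along its weights. Their scale-equivariant version, ScaleGMN, also respects the symmetries of the activation function. These models can simulate the forward and backward passes of their input, but a full description of the functionals that ScaleGMN expresses was left open [11]. We give such a description, and show that it can be stated in terms of training alone. ScaleGMN separates two non-constant tanh networks if and only if some run of stochastic gradient descent (SGD), with a quartic weight penalty, makes their predictions differ. The same holds for ordinary graph metanetworks on sigmoid networks. Consequently, for inputs with $P$ parameters, the approximable functionals are exactly the continuous functions of $2P+1$ predictions, each made after a random fine-tuning run. The results hold at every depth and require no genericity of the weights. For ReLU inputs we give a combinatorial characterization.

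## 1 Introduction

Metanetworks take the parameters of another neural network as input. They are used to predict generalization, to classify implicit neural representations and to learn optimizers. Since reordering hidden neurons does not change a network, the leading architectures are invariant to such permutations [12, 14, 17, 24]. Activations create further symmetries. For example, one may negate the bias and all the weights of a tanh neuron. ScaleGMN [11] is a message passing model that is invariant to these as well.

Invariant architectures typically lose some information about their input, and it is useful to know exactly what is lost. Kalogeropoulos et al. [11] proved that ScaleGMN can simulate the forward and backward passes, and left a complete characterization as an open problem. For models with permutation symmetry only, Dayan et al. [6] proved universality on weights in general position, and showed that it fails elsewhere.

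We answer the question for invariant functionals by proving a converse to the simulation results. Consider an observer who never sees the weights, but may fine-tune the network on data of their choice and then query it. A metanetwork reads every weight, so one might expect it to know much more. We show that the two have the same information.

Our contributions are the following.

1. We determine which pairs of inputs ScaleGMN separates, for sign symmetries (Section 4.1) and for positive scalings (Section 4.5).
2. We prove that, on tanh and sigmoid networks, metanetworks separate the same pairs as penalized SGD (Section 4.2). This is our main result.
3. We describe all approximable functionals by finitely many fine-tuned predictions (Section 4.3).
4. We determine what SGD reveals without the penalty, which is strictly less (Section 4.4).

$$\boxed{\text{predictions}}\;\prec\;\boxed{\text{plain SGD}}\;\prec\;\boxed{\text{penalized SGD}\;=\;\text{metanetworks}}\;\prec\;\boxed{\text{weights up to symmetry}}$$

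*Figure 1: Information about a non-constant network. Each box separates strictly more pairs than the box to its left.*

## 2 Related work

### 2.1 Expressivity of metanetworks

The closest works are [11] and [6]. Dayan et al. [6] show that deep weight space networks [17], neural functional networks [24] and graph metanetworks [12, 14] have the same expressive power. Our statements about graph metanetworks therefore describe these models too. Their negative result uses the bound of message passing by color refinement [16, 23].

Our Theorem 1 is a signed version of this standard connection. The passage from separation to approximation is also standard [2, 5]. Sarangi et al. [20] study identifiability and universality from finitely many probes. In our setting, a probe is allowed to train the network first.

### 2.2 Identifiability of tanh networks

Fefferman [7], and later Vlačić and Bölcskei [22], showed that a deep tanh network without redundant neurons is determined by its function, up to symmetry. We must handle networks with repeated, constant or disconnected neurons, since these are the ones on which metanetworks can fail.

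For this we need independence of the activations together with their derivatives, over the field generated by the earlier layers. For one hidden layer, related statements go back to Fukumizu [8], and see also [3]. Our proof uses classical arguments from differential algebra [13, 19].

### 2.3 Neurons that training cannot separate

SGD preserves identical neurons and zero neurons [4]. More generally, it preserves cloning patterns with equal block sums [10]. Signed patterns of this kind appear as anti-synchrony in coupled dynamical systems [18]. The easy direction of Theorem 2 is an argument of this type. The new direction says that such patterns are the only obstruction.

## 3 Problem statement

### 3.1 Input networks

Fix widths $n_0,\dots,n_L$ with $L\ge2$, and let $\theta\in\mathbb R^P$ collect the weights and biases. We write $w_{uv}=w_{vu}$ for the weight joining neurons $u,v$ in adjacent layers. Input and output neurons are called *visible*. An input neuron has $a_u=x_u$ and bias zero. For the other neurons,
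$$z_v=b_v+\sum_{u\text{ below }v}w_{uv}a_u .$$
Hidden neurons have $a_v=\sigma(z_v)$, and $f_\theta$ is the vector of the output values $z_v$. We set $\delta_v=\partial f_\theta/\partial b_v$. All of $z_v,a_v,\delta_v$ are functions of $x$, and $\delta_v$ takes values in $\mathbb R^{n_L}$.

We write the activation as
$$\sigma=\kappa+\tau,\qquad \tau(z)=\gamma\tanh(\gamma z).$$
The choice $(\kappa,\gamma)=(0,1)$ gives tanh, and $(\tfrac12,\tfrac12)$ gives the logistic sigmoid. To *flip* a hidden tanh neuron is to negate its bias and all its weights.

### 3.2 GMN and ScaleGMN

We study the bidirectional ScaleGMN of [11], with a readout over neurons. It keeps a feature $h_v\in\mathbb R^d$ for each neuron, initialized to $b_v\mathbf 1$. It also keeps a feature $e_{uv}$ for each edge in each direction, initialized to $w_{uv}\mathbf 1$. One round computes
$$m_v=\sum_{u\sim v}M\big(h_v,\;Ae_{uv}\odot Bh_u\big),\qquad h_v\leftarrow U(h_v,m_v),\qquad e_{uv}\leftarrow E(e_{uv},h_u,h_v),$$
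where $A,B$ are matrices and $\odot$ is the entrywise product. After finitely many rounds, the output is
$$R\Big(\sum_{v\text{ hidden}}\rho(h_v),\ (h_v)_{v\text{ visible}}\Big)\in\mathbb R .$$

All maps are continuous. They may depend on the round, on the layers involved and on the identity of visible neurons. For hidden $v$, the maps $M,U$ are odd and $\rho$ is even. The edge update satisfies $E(st\,e,s\,h_u,t\,h_v)=st\,E(e,h_u,h_v)$, where $s,t$ are signs, fixed to $1$ at visible neurons. The output is then invariant to flips.

In practice, odd maps are composed from blocks $x\mapsto Ax\odot g(x)$ with $g$ an even network [11, 15]. Every odd polynomial has the form $\sum_i x_ig_i(x)$ with even $g_i$, so these compositions are dense on compact sets. Allowing all continuous maps thus changes neither separation nor approximation.

A *GMN* is the same model with messages $M(h_v,h_u,e_{uv})$ and no symmetry constraints. It may also pool over edges and keep a global feature. Until Section 4.5, "metanetwork" means ScaleGMN for tanh inputs and GMN for sigmoid inputs.

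**Definition 1 (Approximable functionals).** For compact $K\subset\mathbb R^P$, let $\mathcal M(K)$ be the closure of the metanetworks in $C(K)$.

Our goal is to determine $\mathcal M(K)$.

### 3.3 Fine-tuning

A *step* consists of an example $(\xi,y)$ and two rates $\eta,\lambda\ge0$. It acts by
$$\theta\leftarrow\theta-\nabla_\theta\Big(\frac\eta2\|f_\theta(\xi)-y\|^2+\frac\lambda4\sum_{\text{edges}}w_{uv}^4\Big).$$
A *run* $p$ is a finite sequence of steps, possibly empty, and $p\theta$ denotes its result.

**Definition 2 (Fine-tuning equivalence).** Networks $\theta^1,\theta^2$ are *fine-tuning equivalent* if $f_{p\theta^1}=f_{p\theta^2}$ for every run $p$. A network $\theta$ is *trainable* if $f_{p\theta}$ is non-constant for some run $p$.

In particular, every network that computes a non-constant function is trainable.

## 4 On the expressive power of graph metanetworks

We first describe the pairs that metanetworks confuse, and then show that fine-tuning confuses the same pairs. Full proofs are in the Appendix.

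### 4.1 Which networks do metanetworks separate?

For a neuron $v$ and a set $C$ of neurons in an adjacent layer, let $w(v,C)$ be the multiset of weights joining $v$ to the members of $C$ in its own network. Zero weights are included.

**Definition 3 (Matching).** A *matching* of $\theta^1,\theta^2$ is a joint coloring of their neurons in which each color lies in one layer. For tanh we may first flip neurons, and we may leave some hidden neurons uncolored. These are called *silent*. We require:

1. Each color is used equally often in the two networks. The two copies of each visible neuron form a color class.
2. Neurons of the same color have the same bias, and the same multiset $w(v,C)$ for each adjacent color class $C$.
3. A silent neuron has bias zero, and $w(v,C)=-w(v,C)$ for each adjacent color class $C$.

**Theorem 1 (Separation).** *All metanetworks agree on $\theta^1$ and $\theta^2$ if and only if the two networks have a matching.*

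*Proof Idea.* Under a matching, features depend only on colors, and the odd messages entering a silent neuron cancel. Conversely, a metanetwork can refine signed colors until they stabilize. The neurons whose features are still zero at that point are the silent ones. ∎

### 4.2 Fine-tuning separates the same networks

**Theorem 2 (Main theorem).** *Let $\theta^1$ be trainable and let $\theta^2$ be arbitrary. The following are equivalent:*

1. *All metanetworks agree on $\theta^1$ and $\theta^2$.*
2. *The networks have a matching.*
3. *The networks are fine-tuning equivalent.*

*If these fail, then $f_{p\theta^1}(x)\ne f_{p\theta^2}(x)$ for almost every input $x$ and run $p$ of $2P$ steps.*

*Proof Idea.* Every step preserves a matching, which gives $2\Rightarrow3$.

For $3\Rightarrow2$, give two neurons the same color if they compute the same function, up to sign, after every run. An identity that survives all runs can be differentiated along a step. An independence lemma splits the resulting equation into one equation per color. Working from the outputs towards the inputs, we find that colors have equal sizes in the two networks, and that the sum of $w(v,C)$ depends only on the color of $v$.

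Finally, differentiating along the penalty turns the $k$-th power sum of $w(v,C)$ into the $(k+2)$-th. Differentiating along an example turns it into the $(k-1)$-th. Hence all power sums agree. ∎

**Remark.** Trainability cannot be dropped. Take a tanh network with $L\ge3$ whose last two weight matrices and last hidden biases are zero. After any run its function is just the output bias, while ScaleGMN still reads the first layer.

### 4.3 Which functionals can be approximated?

Given runs $p_1,\dots,p_{2P+1}$ of $2P$ steps each, and inputs $x_1,\dots,x_{2P+1}$, define
$$\Psi(\theta)=\big(f_{p_j\theta}(x_j)\big)_{j=1}^{2P+1}.$$

**Theorem 3 (Approximation).**

1. *For every compact $K$, the space $\mathcal M(K)$ consists of the continuous functionals that agree on all matched pairs in $K$.*
2. *For almost every choice of the runs and inputs, every compact set $K$ of trainable networks satisfies*
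$$\mathcal M(K)=\{G\circ\Psi:\ G\text{ continuous}\}.$$

**Corollary 1.** *Suppose that in each hidden layer of each $\theta\in K$, the triples $(b_v,z_v,\delta_v)$ are pairwise distinct. For tanh, suppose also that they are nonzero and distinct up to sign. Then $\mathcal M(K)$ contains every continuous functional that is invariant to hidden permutations and, for tanh, to flips.*

*Proof.* In a matching, neurons of one color have the same triple, and silent neurons have the zero triple (Appendix A.3). So there are no silent neurons, and each color occurs once in each network. The matching is then an isomorphism. ∎

Without this assumption, simple functionals can be out of reach. Take tanh networks with widths $(1,2,2,1)$, zero biases, and weight matrices
$$W_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad W_2=\begin{pmatrix}1&0\\0&t\end{pmatrix},\qquad W_3=\begin{pmatrix}1&0\end{pmatrix}.$$
Declaring the second neuron of each hidden layer silent matches any two values of $t$. Thus ScaleGMN cannot approximate $\|\theta\|^2$ on this family. For GMN, non-isomorphic inseparable pairs are given in [6].

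### 4.4 Plain SGD is strictly weaker

Define a *weak matching* by replacing each multiset $w(v,C)$ in Definition 3 with its sum.

**Proposition 1.** *Allow only steps with $\lambda=0$, and let $f_{\theta^1}$ be non-constant. Then $\theta^1,\theta^2$ are fine-tuning equivalent if and only if they have a weak matching.*

For example, take widths $(1,2,2,1)$, set all parameters outside $W_2$ to $1$, and compare
$$W_2=\begin{pmatrix}1&1\\1&1\end{pmatrix}\quad\text{and}\quad W_2=\begin{pmatrix}2&0\\0&2\end{pmatrix}.$$
These networks have a weak matching but no matching, so Theorem 2 needs the penalty. If we instead change $W_3$ from $(1,1)$ to $(2,0)$, the function is unchanged but there is no weak matching. This completes Figure 1.

### 4.5 ReLU networks

A ReLU network is unchanged when the bias and incoming weights of a hidden neuron are multiplied by $q>0$ and its outgoing weights are divided by $q$. The corresponding ScaleGMN [11] uses positively homogeneous maps in place of odd ones, functions of $h/\|h\|$ in place of even ones, and scale-equivariant edge updates. Its backward edges carry $1/w_{uv}$, so we assume that no weight is zero.

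Put $N_u=1$ for inputs, and for hidden neurons put
$$N_v=|b_v|+\sum_{u\text{ below }v}|w_{uv}|N_u .$$
Let $\hat\theta$ be the network obtained by rescaling each hidden neuron by $1/N_v$.

**Proposition 2.** *All such ScaleGMNs agree on $\theta^1,\theta^2$ if and only if $\hat\theta^1,\hat\theta^2$ have a matching with no flips and no silent neurons. A continuous functional on a compact set is approximable if and only if it agrees on all such pairs.*

## 5 Future Work

Our results concern invariant outputs. They do not cover metanetworks that output new weights, or ScaleGMN variants that pool over edges. Theorem 1 and the first part of Theorem 3 depend only on the symmetry group, so they also apply to sine networks. We have proved the equivalence with fine-tuning only for tanh and the sigmoid. Extending it to sine, where shifts of the bias create further linear relations, would be relevant to implicit neural representations. It would also be useful to know how large a difference in predictions a random run produces.

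# Appendix

## A Proofs

### A.1 Proof of Theorem 1

We give the proof for ScaleGMN, and indicate the changes for GMN at the end.

**A matching prevents separation.** Flips do not affect the output, so assume they have been made. We claim that after each round:

- $h_v$ depends only on the color of $v$, and is zero if $v$ is silent.
- If $u$ is colored, then $e_{uv}$ is a function of $w_{uv}$. This function is determined by the color of $u$ and by the color of $v$, or by the layer of $v$ if it is silent. In the silent case the function is odd.

Both claims hold initially. The edge update preserves the second, since $E(-e,h_u,0)=-E(e,h_u,0)$ for hidden $v$.

Let $v$ be colored. Its messages from a class $C$ are determined by its color and by $w(v,C)$. Each silent neighbor sends $M(h_v,0)$, and the number of silent neurons in a layer is the same in both networks. So the new $h_v$ depends only on the color.

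Let $v$ be silent. Its messages from $C$ are an odd function of the weight, and they cancel because $w(v,C)$ is symmetric. Silent neighbors send $M(0,0)=0$. So the new $h_v$ is $U(0,0)=0$.

This proves the claims. The readouts agree because the color counts do.

**Non-separation gives a matching.** We build a metanetwork for the given pair, with $d$ large, $A=B=I$ and no edge updates. Only finitely many arguments occur, so we may prescribe the maps on these and extend them continuously with the required parity.

An *encoder* at a hidden layer is an odd map that sends each occurring pair $\pm y\ne0$ to its own pair $\pm\mathbf e_i$ of basis vectors. At a visible neuron it sends each occurring argument to its own basis vector. Different hidden layers and different visible neurons use different basis vectors.

In the first round, let $U$ encode $h_v$ alone. In later rounds, let both $M$ and $U$ be encoders of their whole argument. If two new features agree up to a sign, then the old features agree up to the same sign. If a new feature is zero, then so is the old one.

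Consider the classes of neurons of the two networks whose features are nonzero and equal up to sign. Their number increases in each round, unless both the classes and the set of zero features are unchanged. Stop at a round in which they are unchanged, and let $h_v$ be the features at its start. Flip neurons so that each $h_v$ is zero or a basis vector. Use the basis vectors as colors, and call the remaining neurons silent.

A readout can report the color counts and the visible features. Since the networks are not separated, condition 1 holds. The first round gives the conditions on the biases.

Neurons of the same color have the same $m_v$, because their class did not split. For fixed $h_v\ne0$, the vectors $M(h_v,y)$ for distinct occurring $y$ are linearly independent. Hence $m_v$ determines the multiset of vectors $w_{uv}h_u$, and therefore the nonzero elements of each $w(v,C)$. The number of zeros follows from condition 1. This proves condition 2.

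A silent neuron has $m_v=0$, because its feature remained zero. So each nonzero vector occurs among the $w_{uv}h_u$ as often as its negative. This proves condition 3.

**GMN.** The same proof applies with no silent neurons, and with every encoder of the visible type. A matching also equalizes the numbers of edges with given endpoint colors and weight, so pooled edge features and global features agree. ∎

### A.2 Runs of length $2P$ suffice

A step is jointly analytic in $\theta$ and $(\xi,y,\eta,\lambda)$. An analytic identity that holds for nonnegative rates therefore holds for real rates, which we allow from now on. The zero step is the identity map. The next lemma is a rank argument of a kind familiar in control theory [9].

**Lemma 1.** *Fix $\theta^1,\theta^2$, and let $g:\mathbb R^{2P}\to\mathbb R$ be analytic. Either $g(p\theta^1,p\theta^2)=0$ for every run $p$, or it is nonzero for almost every run of length $2P$.*

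*Proof.* Let $\Phi_t$ map a run $p$ of length $t$ to $(p\theta^1,p\theta^2)$. Let $I_t$ be the set of analytic functions that vanish on the image of $\Phi_t$. Appending a zero step shows that $I_{t+1}\subseteq I_t$, and that the maximal rank $r_t$ of $\Phi_t$ is nondecreasing. Since $r_t\le2P$, we have $r_t=r_{t+1}$ for some $t\le2P$.

Choose $p$ at which $\Phi_t$ has rank $r_t$. Then $\Phi_{t+1}$ has constant rank near $(p,0)$, and maps a neighborhood of this point onto an $r_t$-dimensional manifold. Near $p$, the map $\Phi_t$ is a submersion into this manifold, so it covers a neighborhood of $\Phi_t(p)$ in it. Thus, for $g\in I_t$, the function $g\circ\Phi_{t+1}$ vanishes on an open set, and hence everywhere. So $I_{t+1}=I_t$.

For every $s$, a function lies in $I_{s+1}$ exactly when its composition with every step lies in $I_s$. It follows that $I_s=I_t$ for all $s\ge t$. If $g\notin I_t=I_{2P}$, then $g\circ\Phi_{2P}$ is a nonzero analytic function, and its zero set has measure zero. ∎

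### A.3 Matched networks are fine-tuning equivalent

Flips commute with steps, so assume they have been made.

Under a weak matching, induction from the inputs shows that $z_v$ depends only on the color, and that $z_v=a_v=0$ for silent $v$. For hidden $v$ we have
$$\delta_v=\tau'(z_v)\sum_{r\text{ above }v}w_{vr}\,\delta_r. \tag{1}$$
Induction from the outputs now shows that $\delta_v$ depends only on the color, and vanishes for silent $v$. In particular $f_{\theta^1}=f_{\theta^2}$.

The residual $c=y-f(\xi)$ of a step is therefore the same in both networks. With $g_v=\langle c,\delta_v(\xi)\rangle$, the step reads
$$b_v\leftarrow b_v+\eta g_v,\qquad w_{uv}\leftarrow w_{uv}+\eta\,g_va_u(\xi)-\lambda w_{uv}^3\qquad(u\text{ below }v). \tag{2}$$
All biases of one color undergo the same map, and so do all weights between two given colors. A silent neuron keeps bias zero, and its weights undergo the odd map $w\mapsto w-\lambda w^3$.

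Hence a matching is preserved. When $\lambda=0$ these maps are translations, so a weak matching is preserved too. This proves $2\Rightarrow3$ in Theorem 2, and one direction of Proposition 1. ∎

### A.4 An independence lemma

Consider any two networks on the same input $x$. Let $F_\ell$ be the field generated over $\mathbb R$ by the coordinates of $x$ and the activations of both networks in layers $1,\dots,\ell$. Its elements are quotients of real analytic functions. It is closed under the partial derivatives $\partial_i$, since $\tau'=\gamma^2-\tau^2$.

**Lemma 2.** *Let $z_1,\dots,z_m$ be non-constant pre-activations in hidden layer $\ell$ of these networks, with $z_i\ne\pm z_j$ for $i\neq j$. Then the $2m+1$ functions $1,\tau(z_i),\tau'(z_i)$ are linearly independent over $F_{\ell-1}$.*

*Proof.* Let $Z_\ell$ be the real span of $1$ and the activations in layer $\ell-1$. Consider the statement

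> $(*_\ell)$ If $z\in Z_\ell$ is non-constant, then $e^z\notin F_{\ell-1}$.

It holds for $\ell=1$, since the exponential of a non-constant affine function is not rational. We show that $(*_\ell)$ implies both the lemma for layer $\ell$ and $(*_{\ell+1})$. Write $F=F_{\ell-1}$.

**The field $F_\ell$.** The functions $2\gamma z_v$ of layer $\ell$, taken modulo constants, generate a finitely generated torsion-free abelian group. Choose integer combinations $\zeta_1,\dots,\zeta_n$ of them that form a basis, and put $Y_j=e^{\zeta_j}$. Then
$$e^{2\gamma z_v}=c_vY^{k_v},\qquad c_v>0,\quad k_v\in\mathbb Z^n,$$
and $F_\ell=F(Y)$. Extend the derivations to the polynomial ring $F[T_1,\dots,T_n]$ by $\partial_iT_j=(\partial_i\zeta_j)T_j$.

We claim that

> (†) a nonzero polynomial $Q$ with $\partial_iQ\in F\cdot Q$ for all $i$ has only one term.

Indeed, suppose $\alpha T^k$ and $\beta T^{k'}$ are two of its terms. Comparing their coefficients in $\partial_iQ$ shows that all partial derivatives of $(\alpha/\beta)e^{\langle k-k',\zeta\rangle}$ vanish. So $e^{\langle k-k',\zeta\rangle}\in F$, contrary to $(*_\ell)$.

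Next, suppose $Q(Y)=0$ for some nonzero $Q$. Take one with the fewest terms, scaled so that some monomial $T^k$ has coefficient $1$. Then $\partial_iQ-(\partial_i\langle k,\zeta\rangle)Q$ also vanishes at $Y$ and has fewer terms, so it is zero. By (†), $Q$ is a monomial, which cannot vanish at $Y$. Hence $F_\ell$ is the rational function field $F(T)$.

**Independence.** Substitute $T_j=S^{\nu_j}$, where $\nu\in\mathbb Z^n$ is chosen so that $\langle\nu,\cdot\rangle$ is injective on the set $\{0,\pm k_1,\dots,\pm k_m\}$. Replacing $z_i$ by $-z_i$ where necessary, we may assume $d_i=\langle\nu,k_i\rangle>0$. The pairs $(c_i,d_i)$ are distinct. With $q_i=c_iS^{d_i}$, the functions $\tau(z_i)$ and $\tau'(z_i)$ become
$$\gamma\frac{q_i-1}{q_i+1}=-\gamma-2\gamma\sum_{t\ge1}(-q_i)^t,\qquad \frac{4\gamma^2q_i}{(q_i+1)^2}=-4\gamma^2\sum_{t\ge1}t(-q_i)^t .$$

We show that these images and $1$ are already independent over $F$. A nontrivial relation would give
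$$\sum_i\sum_{t\ge1}(\alpha_i+\beta_it)(-c_i)^tS^{d_it}=0,$$
where $\alpha_i,\beta_i\in F$ and the outer sum runs over a nonempty set of indices with $(\alpha_i,\beta_i)\ne(0,0)$.

Let $d$ be the least $d_i$ in this set, and let $t$ be a prime larger than all the $d_i$. If $d_i$ divides $dt$, then it divides $d$, and so $d_i=d$. The coefficient of $S^{dt}$ therefore gives
$$\sum_{i:\,d_i=d}(\alpha_i+\beta_it)\,c_i^t=0 .$$
Evaluate at a point $x$ where all nonzero $\alpha_i,\beta_i$ are defined and nonzero. The $c_i$ in the sum are distinct and positive, so the term with the largest one dominates as $t\to\infty$. This is a contradiction.

**The statement $(*_{\ell+1})$.** A non-constant $z\in Z_{\ell+1}$ has the form $\alpha_0+\sum_{i\ge1}\alpha_i\tau(z_i)$, with $z_i$ as in the lemma and real coefficients, where $\alpha_i\ne0$ for some $i\ge1$. After the substitution it is finite at $S=0$ and $S=\infty$, and by the previous paragraph it does not lie in $F$. So $z$ is not a Laurent polynomial in $T$. It therefore has a pole along some irreducible $Q\in F[T]$ with at least two terms.

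The degree of $\partial_iQ$ is at most that of $Q$. Hence, by (†), there is an $i$ for which $Q$ does not divide $\partial_iQ$. For this $i$, the function $\partial_iz$ has a pole of order at least two along $Q$.

If $y=e^z$ belonged to $F(T)$, then $\partial_iz=\partial_iy/y$ would have at most a simple pole along $Q$. Thus $e^z\notin F_\ell$. ∎

### A.5 Fine-tuning equivalent networks are matched

Let $\theta^1,\theta^2$ be fine-tuning equivalent, with $\theta^1$ trainable. We say that a statement holds *always* if it holds for $(p\theta^1,p\theta^2)$ for every run $p$. It holds *generically* if it does so for almost every run of length $2P$. By Lemma 1, an analytic identity that holds generically holds always, and one that does not always hold fails generically.

An identity that always holds can be differentiated with respect to the rates of one further step, at $\eta=\lambda=0$. By (2), this gives two kinds of directions:
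$$\text{data:}\quad\dot b_v=g_v,\ \ \dot w_{uv}=g_va_u(\xi);\qquad\qquad\text{penalty:}\quad\dot b_v=0,\ \ \dot w_{uv}=-w_{uv}^3 .$$
Here $g_v=\langle c,\delta_v(\xi)\rangle$. The vectors $c,\xi$ are arbitrary, and they are the same in both networks because the predictions always agree.

**Classes.** Call a hidden neuron *flat* if $z_v$ is always constant in $x$. In each hidden layer, partition the other neurons of both networks together into classes. Two neurons $u,v$ share a class if $z_u=z_v$ always, or $z_u=-z_v$ always. The two copies of a visible neuron also form a class.

For a hidden class $C$, choose a representative $z_C$ and write $z_v=s_vz_C$ with $s_v=\pm1$. For tanh, flip neurons so that all $s_v=1$. Let $C^i$ be the part of $C$ in network $i$, and put
$$A_C^i=\sum_{v\in C^i}s_va_v=\kappa\sum_{v\in C^i}s_v+|C^i|\,\tau(z_C). \tag{3}$$

Generically, the functions $z_C$ of one hidden layer are non-constant and distinct up to sign, so Lemma 2 applies to them. Some run makes the common output non-constant. Hence every hidden layer of each network contains a neuron that is not flat.

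**Step 1. Always, $s_v\delta_v$ is the same for all $v\in C^i$, and $\delta_v=0$ for flat $v$.**

Work generically, and let $v$ lie in hidden layer $\ell\ge2$ of network $i$. In a data direction,
$$\dot z_v=g_v\Big(1+\sum_{u\text{ below }v}a_u(\xi)\,a_u\Big)+\sum_{u\text{ below }v}w_{uv}\,\tau'(z_u)\,\dot z_u .$$
By induction on the layer, $\dot z_u\in F_{\ell-2}$. So $\dot z_v$ is a combination over $F_{\ell-2}$ of the functions $1,\tau(z_B),\tau'(z_B)$, where $B$ ranges over the classes of layer $\ell-1$. Flat neurons contribute only to the coefficient of $1$. By Lemma 2 the coefficients are unique, and that of $\tau(z_B)$ is
$$\langle c,\delta_v(\xi)\rangle\,A_B^i(\xi).$$

Choose $B$ with $B^i\ne\emptyset$. By (3), $A_B^i$ is a nonzero analytic function.

If $v$ is flat, then $\dot z_v$ is constant in $x$. The displayed coefficient then vanishes for all $c,\xi$, so $\delta_v=0$. If $v,v'\in C^i$, then $s_v\dot z_v=s_{v'}\dot z_{v'}$, and comparing coefficients gives $s_v\delta_v=s_{v'}\delta_{v'}$.

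For $\ell=1$ we have $\dot z_v=g_v(1+\langle\xi,x\rangle)$, and the same conclusions follow from the linear part in $x$.

**Step 2. The following hold in every layer $1\le\ell\le L$.**

- (a) Each class $D$ has $|D^1|=|D^2|=:\mu_D$. Its members always have the same functions $z_D$ and $\delta_D$.
- (b) Flat neurons occur only for tanh, and they always have $z_v=0$.
- (c) Generically, the $\delta_D$ of the layer are linearly independent over $F_{\ell-1}$.

For $\ell=L$, part (a) is the hypothesis, part (b) is vacuous, and part (c) holds because the $\delta_D$ are the standard basis vectors.

Assume the claims for layer $\ell+1$, whose classes we denote by $D$. Let $C$ range over the classes of layer $\ell$. By (c), generically each $g_D=\langle c,\delta_D(\xi)\rangle$ is a nonzero analytic function of $(c,\xi)$, so it may be cancelled from identities.

*Class sizes.* For $r\in D^i$, the coefficient of $\tau(z_C)$ in $z_r$ is $\sum_{v\in C^i}s_vw_{vr}$. Since $z_r=z_D$, Lemma 2 shows that this number is always independent of $r$ and $i$. Call it $\alpha_{DC}$.

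Its derivative in a data direction is $g_DA_C^i(\xi)$. Hence $A_C^1=A_C^2$, and (3) gives $|C^1|=|C^2|$.

*Outgoing sums.* For $v$ in layer $\ell$ of network $i$, put $\omega_{Dv}=\sum_{r\in D^i}w_{vr}$. Flat neurons have $\delta=0$, so (1) becomes
$$\delta_v=\tau'(z_v)\sum_D\omega_{Dv}\,\delta_D. \tag{4}$$
The function $\tau'$ is even and positive, and the $\delta_D$ are generically independent. Step 1 therefore shows that, always, $\omega_{Dv}=0$ for flat $v$, and $s_v\omega_{Dv}$ is constant on $C^i$.

Summing $s_vw_{vr}$ over $C^i\times D^i$ in the two possible orders gives
$$s_v\omega_{Dv}=\frac{\mu_D}{\mu_C}\,\alpha_{DC}=:\omega_{DC}\qquad\text{for every }v\in C, \tag{5}$$
in both networks.

*Signs and flat neurons.* In a data direction,
$$\dot\omega_{Dv}=\mu_D\,g_D\,a_v(\xi). \tag{6}$$
For flat $v$ the left side is zero, so $a_v=0$. This is impossible for the sigmoid, and means $z_v=0$ for tanh. This proves (b).

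By (5) and (6), the function $s_va_v=s_v\kappa+\tau(z_C)$ is the same for all $v\in C$. For the sigmoid, $\kappa\ne0$, so all signs equal that of the representative. Thus $s_v=1$ for both activations. Now (4) and (5) give (a).

*Independence.* By (6), $\omega_{DC}$ is not always zero, so it is generically nonzero. Suppose $\sum_C\beta_C\delta_C=0$ with $\beta_C\in F_{\ell-1}$. By (4),
$$\sum_D\Big(\sum_C\beta_C\,\omega_{DC}\,\tau'(z_C)\Big)\delta_D=0 .$$
The inner sums lie in $F_\ell$, so they vanish by (c) for layer $\ell+1$. Lemma 2 then gives $\beta_C=0$ for every $C$. This proves (c).

**Step 3. The classes always form a weak matching, with the flat neurons silent.**

Condition 1 follows from Step 2(a).

For a neuron $v$ in layer $\ell\ge1$, we have
$$z_v=b_v+\sum_C\Big(\sum_{w\in w(v,C)}w\Big)a_C,$$
where $C$ ranges over the classes of layer $\ell-1$. Generically, $1$ and the $a_C$ are linearly independent. This follows from Lemma 2, and is immediate for inputs. Hence the bias and the incoming sums depend only on the color, and they vanish for flat neurons.

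For hidden neurons, the outgoing sums are the $\omega_{Dv}$, which were treated in Step 2. An input neuron has the same weight to all members of a class in layer $1$, in both networks. So its outgoing sums agree as well.

The penalty has not been used so far, and Lemma 1 also holds for steps with $\lambda=0$. This completes the proof of Proposition 1.

**Step 4. The weak matching is a matching.**

Let $v,v'$ have the same color, and let $C$ be an adjacent class. Put
$$\Delta_k=\sum_{w\in w(v,C)}w^k-\sum_{w\in w(v',C)}w^k .$$
By Step 3, $\Delta_1=0$ always. In the penalty direction, $\dot\Delta_k=-k\Delta_{k+2}$. So $\Delta_k=0$ always, for every odd $k$.

In a data direction, all weights between the two colors move at one speed $\varepsilon$. This speed is the product of $g$ for the upper color and $a(\xi)$ for the lower color. Generically it is nonzero for suitable $c,\xi$. Since $\dot\Delta_k=k\varepsilon\Delta_{k-1}$, the even power sums agree too. Two finite multisets of the same size with the same power sums are equal, which proves condition 2.

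If $v$ is flat, the sum of $w(v,C)$ is always zero. Differentiating repeatedly in the penalty direction shows that all its odd power sums vanish. Thus $w(v,C)$ and $-w(v,C)$ have the same power sums, which proves condition 3.

Taking the empty run gives $3\Rightarrow2$ in Theorem 2. The equivalence $1\Leftrightarrow2$ is Theorem 1.

For the last claim of Theorem 2, suppose some run separates the networks at an input $x_0$. Lemma 1 shows that a run of length $2P$ does so too. Hence $\|f_{p\theta^1}(x)-f_{p\theta^2}(x)\|^2$ is a nonzero analytic function of $(p,x)$, and it is nonzero almost everywhere. ∎

### A.6 Proof of Theorem 3

Two metanetworks can be run side by side in separate coordinates, and $R$ can add or multiply their outputs. So the metanetworks form a unital subalgebra of $C(K)$. By the Stone–Weierstrass theorem [21], its closure consists of the continuous functions that agree on every pair it does not separate. Part 1 now follows from Theorem 1.

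For part 2 we use the finite witness theorem [1] in the following form. *If $H:\mathbb R^D\times\mathbb R^N\to\mathbb R$ is analytic, then for almost every $(q_1,\dots,q_{D+1})$, every $z$ with $H(z,q_1)=\dots=H(z,q_{D+1})=0$ satisfies $H(z,\cdot)\equiv0$.*

Apply it with $z=(\theta^1,\theta^2)$ and $q=(p,x)$, where $p$ has length $2P$, and with
$$H=\|f_{p\theta^1}(x)-f_{p\theta^2}(x)\|^2 .$$
Together with Lemma 1, it shows that $\Psi(\theta^1)=\Psi(\theta^2)$ holds exactly for fine-tuning equivalent pairs.

By Theorem 2 and part 1, $\mathcal M(K)$ consists of the continuous functions that are constant on the fibers of $\Psi$. Since $K$ is compact, these factor through a continuous function on $\Psi(K)$, which extends to the whole space by Tietze's theorem. ∎

### A.7 Proof of Proposition 2

By invariance, we may evaluate every model on $\hat\theta^1,\hat\theta^2$, where all $N_v=1$. If these networks have a matching with no flips and no silent neurons, the GMN argument of A.1 shows that all outputs agree.

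Conversely, the absolute value is positively homogeneous, so $L$ rounds can place $(N_v,b_v)$ in the feature of each hidden neuron. Keep $N_v$ as the first coordinate in all later rounds. On the normalized networks, every argument of $M$, $U$ and $\rho$ at a hidden neuron then has first coordinate $1$. Distinct arguments thus lie on distinct rays, and we may prescribe arbitrary values on them.

We can therefore run the GMN construction of A.1, with features $(1,\mathbf e_i)$. A message argument $w(1,\mathbf e_i)$ or $w^{-1}(1,\mathbf e_i)$ determines both $w$ and $i$. So non-separation yields a matching.

Since $N_v>0$, the models that keep this coordinate are continuous. On a compact set they are closed under sums and products, so the approximation statement follows as in A.6. ∎
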